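# A short proof of the guarantees of the submodular-supermodular procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

Narasimhan and Bilmes showed that every set function is a difference of two submodular functions, and that a local minimum of such a difference can be reached by repeated submodular minimization. We give a short, self-contained proof of both statements. Earlier proofs of the first use a strictly submodular auxiliary function or an expansion in a basis. Ours takes three sentences, uses only the definition of submodularity, and involves no calculation. For the second statement we shorten the classical argument, deriving descent and local optimality of every order from one inequality.

## 1 Introduction

Differences of submodular functions occur as objectives in feature selection and in discriminative structure learning. Narasimhan and Bilmes [1] introduced the submodular-supermodular procedure to minimize them. Their paper labels no statement as a theorem, but its main result has two parts, restated by Iyer and Bilmes as [2, Lemmas 3.1 and 3.3]. First, every set function is a difference of submodular functions. Second, the procedure never increases the objective and stops at a local minimum. With $O(n^k)$ permutations per round on a ground set of size $n$, no addition or removal of up to $k$ elements improves the output [1, Section 3.2].

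The argument for the first part in [1] calls for a Lovász extension with positive definite Hessian. No such extension exists, because Lovász extensions are piecewise linear. Byrnes [3], Iyer and Bilmes [2] and Bach [4] give correct proofs by adding a large multiple of a strictly submodular function. Another standard proof expands the function in Shapley's basis of unanimity games [5] and separates the coefficients by sign. See [2, Section 1], and [6, Theorem 4.18] for a related decomposition.

The proofs of the second part in [1, 2] follow the concave-convex procedure [7] and quote Edmonds' theorem on the greedy algorithm [8]. El Halabi, Orfanides and Hoheisel [9] obtain the guarantees from the theory of differences of convex functions.

In this paper we prove the first part by choosing the values of the two functions one set at a time. We prove the second from a telescoping sum. The full statement is Theorem 5, and its proof quotes no outside result. Section 5 compares the argument with the earlier ones.

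## 2 Preliminaries

Throughout, $V$ is a set of $n$ elements, and $S+x$ stands for $S\cup\{x\}$.

**Definition 1.** *We call $f:2^V\to\mathbb R$ submodular when*

$$f(A\cup B)\le f(A)+f(B)-f(A\cap B)\qquad\text{for all }A,B\subseteq V. \tag{1}$$

The negative of a submodular function is *supermodular*. A function of the form $S\mapsto c+\sum_{x\in S}c_x$ is *modular*. It satisfies (1) with equality, so adding or subtracting it preserves submodularity.

### 2.1 Decomposing a set function

We have put the union alone on the left of (1) because the next proof reads the inequality in that way.

**Lemma 2.** *For every $\phi:2^V\to\mathbb R$ there are submodular $f$ and $g$ with $\phi=f-g$.*

*Proof.* If one of $A,B$ contains the other, then (1) holds for every function. Otherwise $A$, $B$ and $A\cap B$ are proper subsets of $X=A\cup B$, so (1) is an upper bound on the value at $X$ in terms of values at smaller sets. Go through the sets $X$ in order of increasing size, and choose $g(X)$ so low that both $g(X)$ and $f(X):=g(X)+\phi(X)$ obey their finitely many upper bounds. □

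The fact that the union is larger than the other three sets also underlies constructions of supermodular functions by exponential growth, as in [3, Proposition 14] and [10]. We have not seen the recursion above in print, although so short an argument may be folklore.

### 2.2 Irreducible decompositions

The same construction gives a little more, which we will not need later. Following Brandenburg, Grillo and Hertrich [11], call a decomposition $\phi=f-g$ *irreducible* if $s$, $f-s$ and $g-s$ can all be submodular only when $s$ is modular.

**Lemma 3.** *In the proof of Lemma 2, take $g(X)=0$ when $|X|\le1$, and take the largest permitted value otherwise. The resulting decomposition is irreducible.*

*Proof.* Let $s$, $f-s$ and $g-s$ be submodular. After subtracting a modular function, we may assume that $s$ vanishes on sets of size at most one. Let $|X|\ge2$. Since $g(X)$ is as large as permitted, there are $A,B\subsetneq X$ with union $X$ for which (1) is an equality for $f$ or for $g$, say for $f$. That equality is the sum of the inequalities (1) for $s$ and for $f-s$, so both of these are equalities. Hence $s(X)=s(A)+s(B)-s(A\cap B)=0$ by induction on $|X|$. □

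## 3 The submodular-supermodular procedure

Let $\phi=f-g$ be any decomposition into submodular functions. Subtracting $g(\emptyset)$ from both, we assume $g(\emptyset)=0$. We minimize over a nonempty family $\mathcal D\subseteq2^V$. The two families used in [1] are $2^V$ and $2^V\setminus\{\emptyset,V\}$.

A *prefix* of a permutation $\pi$ of $V$ is a set $\{\pi(1),\dots,\pi(i)\}$ with $0\le i\le n$. Let $P_x$ be the set of elements that precede $x$ in $\pi$, and define the modular function

$$h_\pi(S)=\sum_{x\in S}\big[g(P_x+x)-g(P_x)\big].$$

Each round of the procedure minimizes $f-h_\pi$ in place of $f-g$.

---

**Algorithm 1** (after [1])

**Data:** $f$, $g$, a starting set $A\in\mathcal D$, and a tolerance $\delta\ge0$.

Set $v\leftarrow\infty$ and repeat:

1. Choose a nonempty list $\Pi$ of permutations, each having $A$ as a prefix.
2. Find a pair $(\pi,X)\in\Pi\times\mathcal D$ minimizing $f(X)-h_\pi(X)$, breaking ties arbitrarily. Let $w$ be the minimum value.
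3. If $w\ge v-\delta$, return $A$. Otherwise set $A\leftarrow X$ and $v\leftarrow w$.

---

This is Algorithm 1 of [1], with several permutations per round allowed as in Section 3.2 of that paper. We have made the exit from the loop explicit. We also return the set on which the last round was run, rather than that round's candidate, since this is the set to which the local optimality argument of [1] applies.

### 3.1 Minimization of submodular functions

A submodular function given by an evaluation oracle can be minimized over $2^V$ with a number of oracle calls and arithmetic operations polynomial in $n$ [12, 13]. Each $f-h_\pi$ is submodular, so for $\mathcal D=2^V$ a round costs $|\Pi|$ such minimizations. To exclude $\emptyset$ and $V$, minimize over the sets containing $x$ and avoiding $y$, for each ordered pair $x\ne y$. These facts concern only the cost of a round and are not used below.

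### 3.2 Modular approximations and local minima

The following inequality says that the candidate found in a round is at least as good as every feasible prefix of every permutation in the list.

**Proposition 4.** *In any round, if $B\in\mathcal D$ is a prefix of some $\sigma\in\Pi$, then*

$$\phi(X)\le w\le\phi(B). \tag{2}$$

*Proof.* Take any permutation $\pi$ and any set $S$. Inserting the elements of $S$ in the order $\pi$ gives

$$g(S)=\sum_{x\in S}\big[g((S\cap P_x)+x)-g(S\cap P_x)\big]\ \ge\ \sum_{x\in S}\big[g(P_x+x)-g(P_x)\big]=h_\pi(S).$$

Term by term, the inequality is (1) for the sets $P_x$ and $(S\cap P_x)+x$. If $S$ is a prefix, then $S\cap P_x=P_x$ for all $x\in S$, and equality holds. For the pair $(\pi,X)$ chosen in step 2 we therefore have

$$\phi(X)\le f(X)-h_\pi(X)=w\le f(B)-h_\sigma(B)=\phi(B).\qquad\square$$

The bound $h_\pi\le g$ is due to Edmonds [8], and its telescoping proof is standard; see, for example, [14].

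A *$k$-neighbor* of $A$ is a set in $\mathcal D$ obtained from $A$ by adding at most $k$ elements or by removing at most $k$ elements. This includes $A$ itself. A $k$-neighbor is determined by its symmetric difference with $A$, so there are at most $(n+1)^k$ of them.

**Theorem 5.** *Let $\phi:2^V\to\mathbb R$ be arbitrary.*

*(a) There are submodular $f$ and $g$ with $\phi=f-g$.*

*(b) For any such $f$ and $g$, and any choice of lists, Algorithm 1 never increases $\phi(A)$ and stops after finitely many rounds.*

*(c) For each $k\ge1$, lists of at most $(n+1)^k$ permutations can be chosen, without evaluating $\phi$, so that the returned set $A$ satisfies*

$$\phi(A)\le\phi(B)+\delta\qquad\text{for every $k$-neighbor $B$ of $A$.}$$

*In particular, $\delta=0$ gives an exact local minimum.*

*Proof.* Part (a) is Lemma 2.

For (b), taking $B=A$ in (2) gives $\phi(X)\le\phi(A)$. Every round that does not return strictly lowers $v$ to one of the finitely many numbers $f(X)-h_\pi(X)$, so the algorithm stops.

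For (c), each $k$-neighbor $B$ contains or is contained in $A$, so some permutation has both as prefixes. Put one such permutation in $\Pi$ for each $B$. The first round does not return, so in the last round we have $\phi(A)\le v$, by (2) for the preceding round. The stopping test and (2) now give

$$\phi(A)\le v\le w+\delta\le\phi(B)+\delta.\qquad\square$$

If we first evaluate $\phi$ on the $k$-neighbors, one permutation per round is enough. Let $B^-$ be a best $k$-neighbor contained in $A$, and $B^+$ a best one containing $A$. The chain $B^-\subseteq A\subseteq B^+$ consists of prefixes of a single permutation. The last display then holds for $B^-$ and $B^+$, and hence for every $k$-neighbor. For $k=1$, ordering by the gains of $\phi$ is suggested in [2, Section 4.2], and best-neighbor steps are used in [9, 15].

The proof uses only that *one* member of $\Pi$ has $A$ as a prefix. If the others may be arbitrary, the same proof and the same count cover every $B\in\mathcal D$ with $|A\triangle B|\le k$, including sets obtained by exchanging elements.

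## 4 Learning discriminatively structured graphical models

The tree-building method of [1] fixes a separator variable $x$ and splits the set $U$ of remaining variables into two nonempty parts. With class variable $C$, it minimizes

$$\phi(S)=I(S;U\setminus S\mid x,C)-I(S;U\setminus S\mid x).$$

When the entropies are finite, each term has the form $H(S\mid Z)+H(U\setminus S\mid Z)-H(U\mid Z)$, and is submodular because conditional entropy is. Theorem 5 applies with $\mathcal D=2^U\setminus\{\emptyset,U\}$. It yields a split that cannot be improved by more than $\delta$ by moving up to $k$ variables from one part to the other while keeping both parts nonempty.

## 5 Comparison with earlier proofs

Table 1 lists what each proof of part (a) requires.

| Proof | Auxiliary object | Facts to establish |
|---|---|---|
| Scaling [2, 3, 4] | A function such as the square root of cardinality or the cut function of a complete graph | It is strictly submodular, and a multiple of its least slack covers the worst violation of (1) by $\phi$ |
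| Basis expansion [5], [2, Section 1] | The $2^n$ functions $S\mapsto\mathbf 1[T\subseteq S]$ | They span all set functions, each is supermodular, and nonnegative combinations remain so |
| Lemma 2 | None | The union of two incomparable sets is larger than either |

Table 1: Ingredients of the proofs of the decomposition.

The scaling proof keeps one practical advantage. Given a bound on $|\phi|$, it produces functions that are cheap to evaluate, whereas our recursion visits every subset. Part (a), like Lemma 4 of [1], asserts only existence.

For parts (b) and (c) the gain is modest, and we claim no new idea. The ingredients are those of [1, 2, 8]. Stating (2) for all prefixes treats descent, additions, removals and every $k$ together, with no tracking of positions in a permutation and no polyhedra.

The one substantive step that remains is $h_\pi\le g$, and any proof of (b) must establish it. To see this, take $f=h_\pi$, $\mathcal D=2^V$, $A=\emptyset$ and $\Pi=\{\pi\}$. Every set $X$ is then a minimizer in the first round, and descent says exactly that $h_\pi(X)-g(X)\le0$.

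## 6 Conclusions

A set function splits into submodular parts because the submodular inequalities can be satisfied one set at a time. The procedure reaches a local minimum because each round does at least as well as every feasible prefix it is given. Neither argument bounds the number of rounds by a polynomial. Such a bound is not to be expected for $\delta=0$, since finding a local minimum of a difference of submodular functions is PLS-complete [2, Section 5.3].
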